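# What the Consensus Knows: An Entropy Threshold in Non-Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study linear non-Bayesian social learning when several states have the same marginal signal distributions and differ only in how signals are correlated across agents. Agents cannot tell these states apart, and they converge to a random consensus. We ask what an observer who knows the model can infer from the exact consensus probability of one such state. We assume that there is one further, distinguishable state, and that the network is strongly connected and has a positive, simple and dominant second eigenvalue $\rho$ whose eigenvector does not vanish at informed agents. Let $H$ be the entropy of one signal profile and $\lambda<0$ the Lyapunov exponent of learning. For almost all communication intensities, likelihoods of the distinguishable state, and priors, there is a sharp threshold. If $H<|\lambda|+\log(1/\rho)$, the consensus probability has a singular law and almost surely determines every signal that any agent ever observed. If the inequality is reversed, its law is absolutely continuous and it does not determine the signals. Two states in the second regime with the same signal support induce equivalent laws.**

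## I. Introduction

Groups often reach agreement on questions that none of their members can answer. Two people may each know how reliable their own news is, and still not know whether they are reading the same source. If they keep exchanging opinions, they may settle on a common probability for this possibility. That probability was shaped by everything they observed along the way. In this paper we ask how much of that information it retains.

We work with the model of Jadbabaie *et al.* [1], in which each agent averages her Bayesian posterior with her neighbors' beliefs. Molavi *et al.* [2] show that beliefs in distinguishable states vanish exponentially fast, and that agents reach consensus on the remaining states. They remark that this consensus depends on the realized signals. They also allow correlated signals, although the update uses only marginal likelihoods. Hence the law of the consensus can depend on a correlation structure that the agents are unable to learn.

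The answer turns on a comparison of two rates. The signal at time $t$ moves the consensus by roughly the remaining belief in the wrong state times the remaining disagreement. This product is of order $e^{-\chi t}$, where $\chi=|\lambda|+\log(1/\rho)$. Each period therefore makes room for $\chi$ nats in the digits of the consensus, while signals supply $H$ nats. We prove that this comparison is exact, for almost every parameter, when there is a single distinguishable state and the network satisfies the spectral condition of Section III.

In Section IV we show that if $H<\chi$, one limiting probability determines the whole infinite history of private signals. It then also determines their joint distribution, even though the agents remain uncertain about it forever.

In Section V we show that if $H>\chi$, the law of this probability is absolutely continuous and the history cannot be recovered. For distinct joint likelihoods with full support, it identifies the true state if and only if at most one candidate state has $H>\chi$.

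Subsequent work on this rule has examined the speed of learning [3], [4]. Moments of the consensus value are known for linear averaging over random networks [5]. We are not aware of earlier results on the law of the consensus in the present model. Our first result resembles Radner's generic revelation theorem [6], but with infinitely many signals revelation holds only below a threshold.

The same threshold appears for Bernoulli convolutions and iterated function systems [7]–[11]. Those results concern stationary measures, and the ones on absolute continuity rely on transversality or on a convolution structure. The consensus is the limit of a nonlinear, nonstationary recursion, and we assume no transversality. Our main tool is a theorem of De Philippis *et al.* on Carnot groups [12], which we apply to derivatives of the consensus with respect to the parameters. We also borrow the square-integrability argument of [8], the idea of disintegrating a measure into simpler ones [11], the conditional entropy of [13], and the density-point argument of [14]. Almost sure injectivity below a dimension threshold is known for random linear maps [15].

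## II. Model

### A. Environment

There are $n\ge2$ agents. At each time $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ in a finite set $S_i$. She is *informed* if $|S_i|\ge2$, and at least one agent is informed. In state $\theta$, the profiles $\omega_t\in S=\prod_iS_i$ are i.i.d. with law $\ell(\cdot|\theta)$.

The finite state space is $\Theta=\bar\Theta\cup\{\theta_0\}$, where $|\bar\Theta|\ge2$ and the true state lies in $\bar\Theta$. All states in $\bar\Theta$ have the same strictly positive marginals $\ell_i$, but their joint laws may differ. The marginals in state $\theta_0$ are
$$\ell_i(s_i|\theta_0)=\ell_i(s_i)\,(1+\xi_i(s_i)).$$
Here $\xi$ ranges over the convex set $\Xi$ defined by $\xi_i>-1$ and $\sum_{s_i}\ell_i(s_i)\xi_i(s_i)=0$. The state $\theta_0$ is distinguishable when $\xi\ne0$.

### B. Belief Updates

Beliefs evolve according to
$$\mu_{i,t+1}(\theta)=a_{ii}\frac{\mu_{i,t}(\theta)\ell_i(\omega_{i,t+1}|\theta)}{\sum_{\theta'}\mu_{i,t}(\theta')\ell_i(\omega_{i,t+1}|\theta')}+\sum_{j\ne i}a_{ij}\mu_{j,t}(\theta).\tag{1}$$
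We write $A=(a_{ij})=(1-\kappa)I+\kappa B$, where $B$ is a fixed stochastic matrix and $\kappa\in(0,1)$ is the *communication intensity*.

Fix $\theta_1\in\bar\Theta$. We study the common limit
$$C=\lim_{t\to\infty}\mu_{i,t}(\theta_1).$$
When $|\bar\Theta|=2$, this number is the entire consensus. As a function of the signals, $C$ is the same in every state of $\bar\Theta$. Its law in state $\theta$ is denoted by $\mathcal L_\theta$.

### C. Some Notation

Let $p=(\kappa,\xi)\in\mathcal P=(0,1)\times\Xi$. "Almost every parameter" refers to Lebesgue measure on $(p,\mu_0)$, with $B$ and the joint likelihoods of the states in $\bar\Theta$ held fixed.

We extend signal sequences to negative times. Thus $\omega\in S^{\mathbb Z}$ has past $\omega^-=(\omega_t)_{t\le0}$ and future $\omega^+=(\omega_t)_{t\ge1}$. The shift is $T$, and $\mathbb P^\theta$ is the product measure. A future is *$\theta$-normal* if it takes values in the support of $\ell(\cdot|\theta)$ and contains each finite word with its $\mathbb P^\theta$-frequency. It is *normal* if this holds for some $\theta\in\bar\Theta$. Almost every future is normal, and ergodic averages of continuous functions converge along it, whatever the past.

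Put $D_t=\operatorname{diag}(a_{ii}\xi_i(\omega_{i,t}))$ and $M_t=A+D_t$. Let $\lambda_\theta$ be the top Lyapunov exponent of $(M_t)$ under $\mathbb P^\theta$. This is the exponent of learning studied in [2]. Let $H_\theta$ be the Shannon entropy of $\ell(\cdot|\theta)$.

Conditional laws and Lebesgue decompositions are always chosen jointly measurable in the parameters.

## III. Assumptions

The following assumptions are in force in all results.

*Assumption 1:* The matrix $B$ is irreducible.

This is strong connectivity. Every self-reliance $a_{ii}$ is positive because $\kappa<1$. We let $v$ be the positive vector with $v^\top B=v^\top$ and $v^\top\mathbf 1=1$.

*Assumption 2:* $B$ has an algebraically simple eigenvalue $\beta\in(0,1)$, and all eigenvalues other than $1$ and $\beta$ have modulus less than $\beta$. The right eigenvector $\phi$ for $\beta$ is nonzero at every informed agent.

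This says that disagreement has a single slowest mode, in which every informed agent takes part. The condition is open. On any connected undirected graph, it holds for almost all symmetric weights with $b_{ii}>1/2$ [16, Theorems 3.1 and 3.2]. The corresponding eigenvalue of $A$ is $\rho=1-\kappa+\kappa\beta$, which is again dominant. We write $\alpha(w)$ for the coordinate of a vector $w$ along $\phi$ in the spectral decomposition of $B$.

*Assumption 3:* All priors have full support.

Agents' beliefs conditional on $\bar\Theta$ stay in the convex hull of their conditional priors. So under this assumption the agents never rule out any state in $\bar\Theta$.

Define
$$\chi_\theta=-\lambda_\theta-\log\rho .$$
We call $\theta\in\bar\Theta$ *subcritical* if $H_\theta<\chi_\theta$ and *supercritical* if $H_\theta>\chi_\theta$.

## IV. Revelation

Our first result states that, below the threshold, the consensus loses no information.

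*Proposition 1:* For almost every parameter, the following hold for every subcritical state $\theta$.

(a) $\mathcal L_\theta$ is carried by a set of Hausdorff dimension at most $H_\theta/\chi_\theta<1$.

(b) There is a Borel map $R$ such that $R(C)=\omega^+$, $\mathbb P^\theta$-almost surely.

(c) $\mathcal L_\theta$ and $\mathcal L_{\theta'}$ are mutually singular for every $\theta'\in\bar\Theta$ with $\ell(\cdot|\theta')\ne\ell(\cdot|\theta)$.

The proof uses five lemmas. The first four describe how $C$ depends on the signals and the parameters. The fifth is a general fact about random analytic functions.

### A. The Linearized System

The analyticity in the next lemma goes back to Ruelle [17].

*Lemma 1:* There is a vector $z(\omega;p)>0$, depending only on $\omega^-$, such that $v^\top z=1$ and
$$M_1z(\omega)=g(\omega)z(T\omega),\qquad g=1+v^\top D_1z .$$
Near each $p_0\in\mathcal P$, it extends to a bounded, jointly continuous function that is holomorphic in $p$. The exponent $\lambda_\theta=\mathbb E^\theta\log g$ is analytic in $p$, and is negative when $\xi\ne0$.

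*Proof:* Let $\Sigma=\{y\ge0:v^\top y=1\}$. At $p_0$, every product of $n-1$ matrices $M_t$ is positive. By Birkhoff's contraction theorem [18], there is $N_0$ such that, for every product $M$ of length $N_0$, the derivative of $y\mapsto My/v^\top My$ has norm at most $1/4$ on $\Sigma$.

There are finitely many such maps. Hence, for complex $p$ near $p_0$, they are $\frac12$-Lipschitz on a small convex neighborhood of $\Sigma$ in the complex hyperplane $v^\top y=1$, and they send it into a compact subset of itself. Their backward compositions converge uniformly to the required $z$. The construction also shows that two pasts sharing their last $L$ symbols give values of $z$ within $O(2^{-L/N_0})$.

Since $z$ is positive, $\lambda_\theta=\mathbb E^\theta\log g$, which is analytic in $p$. Since $\mathbb E^\theta[g|\omega^-]=1$, Jensen's inequality gives $\lambda_\theta\le0$.

Suppose that equality holds. Then almost surely $v^\top D(s)z=0$ for all $s$ in the support, where $D(s)$ is the value of $D_t$ when $\omega_t=s$. Applying this at $T\omega$ gives $v^\top D(s)(A+D(s'))z=0$ for all $s,s'$ in the support. Averaging over $s'$ gives $v^\top D(s)Az=0$. Taking $s'=s$ now gives $v^\top D(s)^2z=0$. Thus every $D(s)$ vanishes, and $\xi=0$. ■

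Define
$$r=\rho g,\qquad r_k=\prod_{j<k}r\circ T^j,\qquad b=\sum_iv_i\phi_i(D_1z)_i,$$
and
$$\pi(\omega;p)=\sum_{k\ge0}r_k(\omega)\,b(T^k\omega).\tag{2}$$
If $\omega^+$ is $\theta$-normal, then $r_k=e^{-(\chi_\theta+o(1))k}$. The series therefore converges uniformly on a complex neighborhood of each point of $\mathcal P$, including points with $\xi=0$. It satisfies
$$\pi=b+r\cdot(\pi\circ T).\tag{3}$$
It can also be written as $\pi=\Pi z$, where the row vector
$$\Pi(\omega^+)=\sum_{k\ge0}\rho^k\phi^\top\operatorname{diag}(v)D_{k+1}M_k\cdots M_1$$
depends only on the future.

*Lemma 2:* If $\omega$ and $\tilde\omega$ have the same past and distinct normal futures, then $\pi(\omega;\cdot)$ and $\pi(\tilde\omega;\cdot)$ do not agree on any nonempty open subset of $\mathcal P$.

*Proof:* If they did, they would agree on all of $\mathcal P$. At $\xi=0$ we have $z=\mathbf 1$ and $g=1$. Differentiating in $\xi$ there gives
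$$\sum_iv_i\phi_ia_{ii}\sum_{t\ge1}\rho^{t-1}\big(\xi_i(\omega_{i,t})-\xi_i(\tilde\omega_{i,t})\big)=0$$
for every direction $\xi$ and every $\kappa$. For one informed agent $i$, take $\xi_i$ to be the indicator of a signal minus its mean, and take the other components to be zero. The resulting power series in $\rho$ vanishes on an interval, so all its coefficients vanish. Hence the two futures coincide. ■

### B. The Nonlinear System

Let $y_t=\mu_t(\theta_0)$, $x_t=\mathbf 1-y_t$ and $u_t=\mu_t(\theta_1)$ be vectors indexed by agents. Put
$$G_{t+1}=\operatorname{diag}\left(\frac{a_{ii}\xi_i(\omega_{i,t+1})y_{i,t}}{1+\xi_i(\omega_{i,t+1})y_{i,t}}\right).$$
By (1), both $x_t$ and $u_t$ are multiplied by $A-G_{t+1}$ at time $t+1$. Set
$$c_t=\frac{v^\top u_t}{v^\top x_t},\qquad w_t=u_t-c_tx_t,$$
so that $v^\top w_t=0$. Direct calculation gives
$$\begin{aligned}
y_{t+1}&=(M_{t+1}+O(\|y_t\|))\,y_t,\\
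w_{t+1}&=(A+O(\|y_t\|))\,w_t,\\
c_{t+1}-c_t&=-v^\top G_{t+1}w_t/v^\top x_{t+1}.
\end{aligned}\tag{4}$$
These recursions are rational, so they also make sense for complex data with small $y_t$. We measure the scale of the next signal's effect, and the distance from the linearized system, by
$$\sigma_t=\alpha(w_t)\,v^\top y_t,$$
$$d_t=\|y_t\|+\left\|\frac{y_t}{v^\top y_t}-z(T^t\omega)\right\|+\left\|\frac{w_t}{\alpha(w_t)}-\phi\right\|.$$
We set $d_t=\infty$ if $\sigma_t=0$.

Fix $p_0$ with $\xi\ne0$, and fix $\epsilon$ with $0<5\epsilon<\min_{\theta\in\bar\Theta}|\lambda_\theta(p_0)|$. Define the compact sets
$$K_m=\Big\{\omega:\prod_{j<k}g(T^j\omega;p_0)\le me^{-5\epsilon k}\text{ for all }k\ge0\Big\}.$$
If $\omega^+$ is normal, the partial sums of $\log g(T^j\omega;p_0)+5\epsilon$ tend to $-\infty$. Hence $\omega\in K_m$ for some $m$. Also $T^t\omega\in K_1$ for infinitely many $t$, namely those at which the partial sum is at least as large as all later ones.

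*Lemma 3:* There is a complex ball $V$ around $p_0$ on which $|r(\omega;p)|\ge e^{-2\epsilon}r(\omega;p_0)$, with the following property. For each $m$, the function $\pi$ is bounded and continuous on $K_m\times V$, and there are $d_*,\Gamma,\gamma>0$ such that, for $p\in V$, $\omega\in K_m$ and complex initial data:

(a) If $\|y_0\|\le d_*$, then $c_k\to C$ and $\rho^{-k}w_k\to\alpha_\infty\phi$, uniformly for bounded $w_0$. Moreover, $|\alpha_\infty-\alpha(w_0)|\le\Gamma\|y_0\|\|w_0\|$.

(b) If $d_0\le d_*$, then for all $k$,
$$d_k\le\Gamma d_0e^{-\gamma k},\qquad\left|\frac{\sigma_k}{\sigma_0r_k}-1\right|\le\Gamma d_0,\qquad\left|\frac{C-c_0}{\sigma_0}+\pi\right|\le\Gamma d_0 .$$

*Proof:* Choose $V$ so that $|\rho|<1$ and both $|g|$ and $|\rho|$ are within a factor $e^{\epsilon}$ of their values at $p_0$. Then $|r_k|\le me^{-4\epsilon k}$ on $K_m\times V$, which gives the claims about $\pi$.

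The norms $\|y\|_k=\max_i|y_i|/z_i(T^k\omega;p_0)$ are uniformly equivalent. At $p_0$, the norm of $M_{k+1}$ from $\|\cdot\|_k$ to $\|\cdot\|_{k+1}$ is $g(T^k\omega;p_0)$. If $V$ and $y_k$ are small, the matrix in the first line of (4) has norm at most $e^{2\epsilon}$ times this. By induction,
$$\|y_k\|=O(me^{-3\epsilon k}\|y_0\|).$$

On $\{w:v^\top w=0\}$, the matrix $\rho^{-1}A$ fixes $\phi$. In a suitable norm it strictly contracts the complementary invariant subspace, uniformly on a small $V$. The perturbations in the second line of (4) are summable, so $\rho^{-k}w_k$ is $O(\|w_0\|)$. Its $\phi$-coordinate changes by $O(\|y_k\|\|w_0\|)$ at step $k$, and its other component decays exponentially. Together with the third line of (4), this proves (a). It also bounds the third term of $d_k$ as required in (b).

Let $d_k'$ be the second term of $d_k$. The contraction in the proof of Lemma 1 gives
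$$d'_{k+N_0}\le\tfrac12d'_k+O(\|y_k\|),\tag{5}$$
and the intermediate values are $O(d_k'+\|y_k\|)$. This proves the first bound in (b). Finally, (4) gives
$$\sigma_{k+1}=\sigma_k\,r(T^k\omega)(1+O(d_k)),\qquad c_{k+1}-c_k=-\sigma_k\big(b(T^k\omega)+O(d_k)\big).$$
Multiplying the first relations and summing the second proves the other two bounds. ■

*Lemma 4:* Let $\omega^+$ be $\theta$-normal.

(a) $C$ is real-analytic in $(p,y_0,u_0)$ on $\{\xi\ne0\}\times[0,1)^n\times\mathbb R^n$, and $|C-c_t|\le e^{-(\chi_\theta+o(1))t}$. Distinct normal futures give distinct Taylor series at every point.

(b) For almost every parameter, $\alpha_\infty=\lim_t\rho^{-t}\alpha(w_t)$ is nonzero. If this holds at $(p_0,\mu_0)$, then $|\sigma_t|=e^{-(\chi_\theta+o(1))t}$ there. Moreover, with $\mu_0$ fixed, $d_t\to0$ uniformly on a complex ball $V'\subset V$ around $p_0$.

*Proof:* Bayes' rule multiplies the odds $o_{i,t}=y_{i,t}/(1-y_{i,t})$ by $1+\xi_i$, and odds are a convex function of beliefs. Hence $o_{t+1}\le M_{t+1}o_t$ entrywise, and $\|y_t\|\le e^{(\lambda_\theta+o(1))t}$.

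Choose a large $t$ with $T^t\omega\in K_1$. Then $y_t$ is small on a complex neighborhood of the given $(p,y_0,u_0)$, so Lemma 3(a) applies from time $t$. It shows that $C$ is analytic, that $u_t\to C\mathbf 1$, and that $\|w_t\|=O(\rho^t)$. The bound on $C-c_t$ follows from (4).

For $u_0=\phi$, differentiating (4) at $y_0=0$ gives $C=-\Pi y_0+O(\|y_0\|^2)$. Suppose two normal futures give the same Taylor series at some point. By analytic continuation in $(y_0,u_0)$, they give the same $\Pi$ on an open set of $p$. By Lemma 2 they coincide. This proves (a).

For each finite word, $\det(A-G_t)$ is a rational function of $(p,y_0)$ that is nonzero at $\kappa=0$. So for almost every $(p,y_0)$, all these matrices are invertible. The linear map $u_0\mapsto w_t$ is then onto $\{w:v^\top w=0\}$. For a large $t$ with $T^t\omega\in K_1$, Lemma 3(a) shows that $w_t=\phi$ leads to $\alpha_\infty\neq0$. Hence $\alpha_\infty$ is a nonzero linear functional of $u_0$, and it is nonzero for almost every $u_0$.

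Suppose $\alpha_\infty\ne0$. Inequality (5) holds along the real trajectory, since $y_t/v^\top y_t\in\Sigma$. Thus $d_t\to0$ at $p_0$. Choose $t$ with $T^t\omega\in K_1$ and $d_t<d_*$. This inequality persists on a complex ball $V'$, and Lemma 3(b) completes the proof. ■

### C. Random Analytic Functions

Give $\mathbb R^{k+2}$ the coordinates $(\zeta,f_0,\dots,f_k)$. The vector fields
$$X_1=\partial_\zeta+\sum_{j<k}f_{j+1}\partial_{f_j},\qquad X_2=\partial_{f_k}$$
span the horizontal layer of a Carnot group, the jet group, whose Haar measure is Lebesgue measure. By [12, Theorems 1.1 and 1.2], applied to real-valued Lipschitz functions, a Radon measure on a Carnot group is absolutely continuous if its decomposability bundle is almost everywhere the whole group. This bundle is a homogeneous subgroup containing the tangents of every decomposition of the measure into horizontal curve fragments. Two independent horizontal directions generate the jet group, so we have the following special case.

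*Theorem A ([12]):* Let $\nu$ be a finite Borel measure on $\mathbb R^{k+2}$, and let $I_1,I_2$ be disjoint compact intervals. Suppose that, for $j=1,2$, the measure $\nu$ is absolutely continuous with respect to an integral of length measures on fragments of Lipschitz curves whose tangents have the form $X_1+aX_2$ with $a\in I_j$. Then $\nu$ is absolutely continuous with respect to Lebesgue measure.

*Lemma 5:* Let $f$ be a random real-analytic function on an open set $U\subset\mathbb R^d$. For almost every $p\in U$:

(a) For every Lebesgue-null Borel set $\mathcal Z$, the Taylor series of $f$ at $p$ is almost surely a Borel function of $f(p)$ on the event $\{f(p)\in\mathcal Z\}$.

(b) If $(f(p),\partial_{\mathbf e}f(p))$ has a singular law in $\mathbb R^2$ for every rational direction $\mathbf e$, then the Taylor series is almost surely a Borel function of $(f(p),\nabla f(p))$.

*Proof:* First let $d=1$. Choose $\zeta$ uniformly from a bounded subinterval of $U$, independently of $f$, and put
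$$j_k=(\zeta,f(\zeta),\dots,f^{(k)}(\zeta)).$$
As $\zeta$ varies, this curve has tangent $X_1+f^{(k+1)}X_2$.

Take disjoint compact intervals $I_1,I_2$ with rational endpoints. Let $\nu_j$ be the law of $j_k$ restricted to the event $f^{(k+1)}(\zeta)\in I_j$. By Theorem A, the minimum $\nu_1\wedge\nu_2$ is absolutely continuous. There are countably many such pairs of intervals. So the law of $j_k$ is absolutely continuous on the set of values at which the conditional law of $f^{(k+1)}(\zeta)$ is not a point mass.

Now disintegrate over $\zeta$. For almost every $\zeta$ and every $k$, the derivative $f^{(k+1)}(\zeta)$ is almost surely a Borel function of $(f(\zeta),\dots,f^{(k)}(\zeta))$ on the event that this vector lies in any given null set. If one such vector lies in a null set, so do all the longer ones. By induction, it determines all derivatives.

For general $d$, apply this on lines with rational directions and use Fubini's theorem. The derivatives of all orders in all rational directions determine the Taylor series. ■

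*Proof of Proposition 1:* Fix $\eta>0$. For every $\theta$-normal future and all large $t$, the word $\omega_{1:t}$ is one of the at most $e^{(H_\theta+\eta)t}$ words with probability at least $e^{-(H_\theta+\eta)t}$. By Lemma 4(a), $C$ then lies within $e^{-(\chi_\theta-\eta)t}$ of the number $c_t$ determined by that word. Hence the values of $C$ on $\theta$-normal futures form a set of Hausdorff dimension at most $H_\theta/\chi_\theta$. This proves (a). Let $\mathcal Z$ be a null Borel set containing these values.

Apply Lemma 5(a) to $C$ as a function of $(p,y_0,u_0)$, drawing $\omega$ from the uniform mixture of the measures $\mathbb P^{\theta'}$, $\theta'\in\bar\Theta$. By Lemma 4(a), the Taylor series determines $\omega^+$. The inverse map is Borel by the Lusin–Souslin theorem. We obtain a Borel map $R$ with $R(C)=\omega^+$ almost surely on $\{C\in\mathcal Z\}$, under every $\mathbb P^{\theta'}$. This proves (b).

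The set $\{c\in\mathcal Z:R(c)\text{ is }\theta\text{-normal}\}$ has full $\mathcal L_\theta$-measure. It has $\mathcal L_{\theta'}$-measure zero when the two joint likelihoods differ. This proves (c). ■

## V. Loss of Information

We next show that the threshold in Proposition 1 is sharp.

*Proposition 2:* For almost every parameter, the following hold for every supercritical state $\theta$.

(a) $\mathcal L_\theta$ is absolutely continuous with respect to Lebesgue measure.

(b) Under $\mathbb P^\theta$, the conditional law of $\omega^+$ given $C$ almost surely has no atoms.

(c) If $\theta'$ is also supercritical, and the support of $\ell(\cdot|\theta')$ is contained in that of $\ell(\cdot|\theta)$, then $\mathcal L_{\theta'}\ll\mathcal L_\theta$.

Each $\chi_\theta$ is analytic in $p$ and nonconstant, since it equals $-\log\rho$ at $\xi=0$. So equality $H_\theta=\chi_\theta$ occurs only on a null set, and the two propositions give the following criterion.

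*Corollary 1:* Suppose the states in $\bar\Theta$ have distinct joint likelihoods with full support. For almost every parameter, there is a Borel function of $C$ that almost surely equals the true state, whichever state in $\bar\Theta$ is true, if and only if at most one of these states is supercritical.

As an example, take two agents with self-reliance $a\in(1/2,1)$, so that $\rho=2a-1$. Their signals are uniform on $\{-1,1\}$, independent in state $\theta_1$ and identical in state $\theta_2$. Let $\xi_i(s_i)=\epsilon_is_i$.

- If $a\le3/4$, then $\chi_{\theta_2}>\log2=H_{\theta_2}$. For almost every such parameter, the consensus reveals whether the agents share a source.
- If $(2a-1)(1-\max_i|\epsilon_i|)>1/2$, both states are supercritical, because $g\ge1-\max_i|\epsilon_i|$. For almost every such parameter, $\mathcal L_{\theta_2}\ll\mathcal L_{\theta_1}$, and no error-free test exists.

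We prove Proposition 2 with three more lemmas. The idea is to reveal enough about the signals that any two remaining histories separate transversally as $p$ varies, while leaving an entropy rate above $\chi_\theta$. In what follows we fix $\theta$ and drop it from $\mathbb P$, $H$ and $\chi$.

### A. Transversality After Conditioning

For fixed $p_0$, let $J=(\pi,\nabla_p\pi)$, evaluated at $p_0$, and let $\mathcal G$ be the $\sigma$-field generated by $\omega^-$ and $J$. Put
$$I_N=-\log\mathbb P(\omega_{1:N}\mid\mathcal G),$$
evaluated at the realized word. By (3), once $\omega_t$ is known for all $t\le1$, the vectors $J$ and $J\circ T$ determine each other. The chain rule therefore gives $I_N=\sum_{k<N}I_1\circ T^k$. By the ergodic theorem,
$$I_N/N\to h:=\mathbb EI_1\quad\text{almost surely.}$$

*Lemma 6:* For almost every $p_0$, we have $H-h\ge\min\{H,2\chi\}$.

*Proof:* Apply Lemma 5(b) to $\pi$ conditionally on the past, and use Fubini's theorem. For almost every $p_0$, its conclusion holds for almost every past. If the laws in that lemma are singular for almost every past, then $J$ and $\omega^-$ determine $\omega^+$ by Lemma 2, and $h=0$.

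Otherwise, fix a past for which some $Z=(\pi,\partial_{\mathbf e}\pi)$ has a nonsingular law, and for which $I_N/N\to h$ almost surely. Condition on this past. There is a set $E\subset\mathbb R^2$ of positive probability on which the law of $Z$ has a bounded density. For any $\eta>0$, the following hold with probability tending to one:

- $\omega_{1:N}$ belongs to a fixed set of at most $e^{(H+\eta)N}$ words.
- $I_N\ge(h-\eta)N$.
- $Z$ lies in a disc of radius $e^{-(\chi-\eta)N}$ determined by $\omega_{1:N}$.

The last statement follows by truncating (2) and its derivative, whose $k$th terms are $O((k+1)r_k)$.

Since $Z$ is $\mathcal G$-measurable, each word contributes at most $O(e^{-(h-\eta)N}e^{-2(\chi-\eta)N})$ to the probability that these statements hold and $Z\in E$. That probability has a positive limit. Hence $H-h-2\chi+4\eta\ge0$, and $\eta$ was arbitrary. ■

*Lemma 7:* Suppose that $\xi\ne0$ and $H-h>\chi$ at $p_0$, and let $\epsilon$ be sufficiently small. There are $N,m,\delta>0$, a finite-valued Borel label $Y(\omega)$, and an event $\mathcal E\subset K_m$ of positive probability, with the following properties. Let $\mathcal Y$ be generated by $\omega^-$ and all the labels $Y\circ T^{kN}$, $k\in\mathbb Z$.

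(a) If $\omega$ and $\tilde\omega$ have the same past and the same label, but $\omega_{1:N}\ne\tilde\omega_{1:N}$, then both lie in $K_m$ and $\|J(\omega)-J(\tilde\omega)\|\ge\delta$.

(b) On $\mathcal E$, for all $k\ge0$,
$$\mathbb P(\omega_{1:kN}\mid\mathcal Y)\le me^{-(\chi+4\epsilon)kN},\qquad r_k(\omega;p_0)\ge e^{-(\chi+\epsilon)k}/m .$$

*Proof:* Assume $\epsilon(7+2\log|S|)\le H-h-\chi$. Choose $N\ge1/\epsilon$ such that $I_N\le(h+\epsilon)N$ with probability greater than $1-\epsilon$.

List in lexicographic order the words of length $N$ whose conditional probability given $\mathcal G$ is at least $e^{-(h+\epsilon)N}$. The list has at most $e^{(h+\epsilon)N}$ entries and is a Borel function of $(\omega^-,J)$. By Lusin's theorem, there are $m$ and a compact set $K^*\subset K_m$, with $\mathbb P(K^*)>1-2\epsilon$, on which $\omega_{1:N}$ appears in the list and its position is continuous.

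On $K^*$, let $Y$ be this position. Off $K^*$, let $Y$ be the word $\omega_{1:N}$ itself, using a separate set of labels. The entropy of $Y$ is at most
$$\log2+(h+\epsilon)N+2\epsilon N\log|S|\le N(H-\chi-5\epsilon).\tag{6}$$

Any pair as in (a) lies in $K^*\times K^*$. Its two values of $J$ differ, since otherwise the lists and positions would agree, and so would the words. These pairs form a compact set on which $J$ is continuous. This proves (a).

By the chain rule and the ergodic theorem for $T^N$, the quantity $-k^{-1}\log\mathbb P(\omega_{1:kN}|\mathcal Y)$ converges almost surely to the conditional entropy of $\omega_{1:N}$ given $\mathcal Y$. By Pinsker's formula [19], this is $NH$ minus the entropy rate of the label process. By (6), it is at least $N(\chi+5\epsilon)$. Also $k^{-1}\log r_k\to-\chi$ almost surely. Increasing $m$ gives (b) on an event of positive probability. ■

### B. Absolute Continuity

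For a history $\omega'$, consider
$$\frac{C(\omega'_{1:t}\,\omega^+)-C(\omega')}{\sigma_t(\omega')},$$
where the first $t$ signals are those of $\omega'$ and the continuation $\omega^+$ is drawn from $\mathbb P=\mathbb P^\theta$. Let $f_t$ be the density of the absolutely continuous part of its law, and put
$$q_t(\omega')=\int_{\mathbb R}\min\{f_t(x),e^{-|x|}\}\,dx .$$

*Lemma 8:* For almost every parameter at which $\theta$ is supercritical, and every $\theta'\in\bar\Theta$, we have $\limsup_tq_t(\omega')>0$ for $\mathbb P^{\theta'}$-almost every $\omega'$.

*Proof:* Fix a prior and a history $\omega'$ with a normal future. Call $p_0$ *good* if $\xi\ne0$, $H-h>\chi$, and $\alpha_\infty(\omega')\ne0$ there. By Lemmas 4(b) and 6, for almost every prior and $\omega'$, almost every supercritical $p_0$ is good. It suffices to show that each good $p_0$ has a neighborhood in which $\limsup q_t>0$ for almost every $p$. Countably many such neighborhoods cover the good points, and Fubini's theorem then applies.

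Take the objects of Lemma 7, the constant $\Gamma$ of Lemma 3 for this $m$, and the ball $V'$ of Lemma 4(b) for $\omega'$. Let $d>0$ be small, in a sense fixed below.

*Step 1: Joining the two histories.* Choose a word $\tau$ of length $L$ such that
$$\mathcal E'=\mathcal E\cap\{\omega_{-L+1:0}=\tau\}$$
has positive probability. For $\omega\in\mathcal E'$, run the update on the signals $\omega'_{1:t}\,\tau\,\omega^+$.

Regard the beliefs at time $t+L$ as initial data for $\omega$. If $L$ is large and then $t$ is large, these data satisfy $d_0\le d$ throughout $V'$. Indeed, $d_t\to0$ along $\omega'$, this persists for $L$ further steps, and pasts ending in $\tau$ have values of $z$ within $O(2^{-L/N_0})$. Over these $L$ steps, $\sigma$ changes by a factor bounded above and below, and $c$ changes by $O(|\sigma_t|)$.

From now on, restrict to large $t$ with $T^t\omega'\in K_1$. Define
$$F_t(\omega;p)=\frac{C(\omega'_{1:t}\,\tau\,\omega^+)-C(\omega')}{\sigma_t(\omega')}.$$
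By Lemma 3(b), $F_t$ is bounded on $\mathcal E'\times V'$, uniformly in $t$.

*Step 2: Separating two continuations.* Let $\omega,\tilde\omega\in\mathcal E'$ have the same past and the same label sequence. Suppose their futures first differ in the block of times $kN+1,\dots,(k+1)N$. Let $\sigma$ be their common scale just before this block.

By Lemmas 3(b) and 7(b), the distance from the linearized system at that time is at most $\Gamma d$, and on $V'$
$$|\sigma/\sigma_t|\ge\text{const}\cdot e^{-(\chi+3\epsilon)kN}.$$
By Lemma 7(a), both shifted sequences lie in $K_m$. A second application of Lemma 3(b) gives
$$F_t(\omega)-F_t(\tilde\omega)=(\sigma/\sigma_t)\,\Delta .$$
Here $\Delta$ is holomorphic on $V'$ and is within $2\Gamma^2d$ of $\pi(T^{kN}\tilde\omega)-\pi(T^{kN}\omega)$.

Fix $d$ small in terms of $d_*$, $\Gamma$, $\delta$ and the radius of $V'$. Lemma 7(a) and Cauchy's estimates give $|\Delta(p_0)|+\|\nabla\Delta(p_0)\|\ge\delta/2$, with uniformly bounded first and second derivatives near $p_0$. So there is a real ball $U$ around $p_0$, independent of $t$, $k$ and the pair, on which either $\Delta$ or one of its directional derivatives has absolute value at least $\delta/8$. Consequently, for all $\eta>0$,
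$$\operatorname{Leb}\{p\in U:|F_t(\omega)-F_t(\tilde\omega)|\le\eta\}\le\text{const}\cdot\eta\,e^{(\chi+3\epsilon)kN}.\tag{7}$$

*Step 3: Bounding the density.* Let $Q=\mathbb P(\,\cdot\cap\mathcal E'\mid\mathcal Y)$. By Lemma 7(b), the pairs that agree on their first $k$ blocks have $Q\times Q$-measure at most $me^{-(\chi+4\epsilon)kN}$. Summing (7) over $k$ gives
$$\int_U\eta^{-1}(Q\times Q)\{|F_t(\omega)-F_t(\tilde\omega)|\le\eta\}\,dp\le\text{const},$$
uniformly in $\eta$, $t$ and the conditioning.

The integrand bounds the squared $L^2$ norm of the image of $Q$ under $F_t$, convolved with the uniform density on $[0,\eta]$. By Fatou's lemma and weak compactness, this image has an $L^2$ density for almost every $p$, and its squared norm has a uniformly bounded integral over $U$. Averaging over $\mathcal Y$ and using Jensen's inequality, the same holds for the image of $\mathbb P|_{\mathcal E'}$. Call its density $\tilde f_{t,p}$.

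Another application of Fatou's lemma gives $\liminf_t\|\tilde f_{t,p}\|_2<\infty$ for almost every $p\in U$. These densities have mass $\mathbb P(\mathcal E')>0$ and are supported in a fixed bounded interval. They also satisfy $f_t\ge\mathbb P(\tau)\tilde f_{t,p}$. It follows that $\limsup_tq_t>0$. ■

*Proof of Proposition 2:* Fix a parameter for which Lemma 8 holds and Lemma 4(b) holds almost surely in every state. For any Borel set $E$, the definition of $q_t$ gives
$$\int_{(E-C(\omega'))/\sigma_t}e^{-|x|}\,dx\ \ge\ q_t(\omega')-\mathbb P\big(C(\omega'_{1:t}\,\omega^+)\notin E\big).\tag{8}$$

(a) Suppose a Lebesgue-null set $E$ has $\mathcal L_\theta(E)>0$. By Lévy's zero–one law, the last term in (8) tends to zero almost surely on $\{C(\omega')\in E\}$. The left side is zero, which contradicts Lemma 8.

(b) Suppose that atoms occur with positive probability. Selecting a heaviest atom whenever one exists, we obtain a Borel set $\Omega_0$ of futures, of positive probability, on which $C$ is injective. By (a), the image of $\mathbb P|_{\Omega_0}$ has a density. After shrinking $\Omega_0$, we may assume that this density is at least $1/m$ on $C(\Omega_0)$, for some $m$.

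Let $E_t$ be the image under $C$ of the futures in $\Omega_0$ that begin with $\omega'_{1:t}$. By injectivity and Lemma 4(b), almost surely
$$\operatorname{Leb}(E_t)\le m\,\mathbb P(\omega'_{1:t})=e^{-(H+o(1))t}=o(|\sigma_t|),$$
because $H>\chi$. Thus, with $E=E_t$, the left side of (8) tends to zero. The last term also tends to zero almost surely on $\Omega_0$. This again contradicts Lemma 8.

(c) Let $\mathcal L_\theta(E)=1$, and draw $\omega'$ from $\mathbb P^{\theta'}$. Every prefix of $\omega'$ has positive $\mathbb P^\theta$-probability, so the last term in (8) vanishes. Since $\sigma_t\to0$, Lemma 8 shows that $C(\omega')$ is almost surely not a density point of the complement of $E$. By (a), $\mathcal L_{\theta'}$ is absolutely continuous. Lebesgue's density theorem now gives $\mathcal L_{\theta'}(E)=1$. ■

Faster learning and faster mixing both increase $\chi$. A society that settles its disagreements quickly therefore leaves a more complete record of its members' private signals in the value on which it settles.

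## VI. Conclusion

We studied what a consensus probability reveals about the signals that produced it. With one distinguishable state, and under the stated spectral condition, the answer for almost every parameter depends on whether signal entropy is below or above the sum of the learning and mixing rates. Below this threshold the consensus determines the entire signal history. Above it, the consensus has an absolutely continuous law and does not determine the history.

Our results concern the exact value of one coordinate of the consensus. They give no rate for inference from finitely many digits. It also remains open to find the threshold with several distinguishable states, with a complex second eigenvalue, or when the observer sees a consensus vector of higher dimension.
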